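# Nurse Staffing under Correlation Bounds and Unbounded Support: A Semidefinite Approach with a Polylogarithmic Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nurse staffing with float pools when the planner knows the means and variances of demand and attendance, together with bounds on their correlations. The attendance moments may depend on the staffing levels. Models with correlation information are usually handled by semidefinite relaxations of unknown quality. We prove a guarantee that holds for every pool structure.

Suppose that the support is unrestricted, that the correlation bounds survive shrinking correlations toward zero, and that shortage costs are integers at most $C$. For $n$ units and pools, a semidefinite program of polynomial size then bounds the worst-case expected cost from above. Its value is at most the worst-case cost after all standard deviations are multiplied by $O(\log n\log 2C)$. The proof rounds the relaxation to a mixture of Gaussian distributions. For uncorrelated variables, this extends the Rademacher–Menshov inequality from paths to networks, and the order $\log n$ is optimal for such mixtures. We also show that a constant factor is hard to achieve under the Small-Set Expansion Hypothesis, and that with bounded support even a factor $n^{1-\epsilon}$ is NP-hard to achieve.

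## 1 Introduction

A float pool can offset a shortage in one hospital unit with a surplus in another. How often this is possible depends on how demands and absences move together. Correlation information is therefore central to staffing and designing float pools.

Ryu and Jiang [1] proposed a distributionally robust optimization (DRO) model for nurse staffing with endogenous absenteeism, and solved it exactly. Their ambiguity set restricts each random variable separately. It always allows the busiest days of all units to coincide, so it cannot use evidence that two units are only weakly related. Example 1 below shows that ignoring such evidence can be as conservative as multiplying all standard deviations by $\sqrt J$, where $J$ is the number of units.

The obstacle to using correlations is computational. Two-stage DRO with second-moment information on the right-hand side is NP-hard [2]. The usual remedy is to write a copositive reformulation and replace it with a semidefinite program (SDP). This gives a safe bound, but does not tell the planner how conservative that bound is.

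In this paper, we bound the conservatism of such an SDP for every pool structure and every staffing plan. The result assumes unrestricted support and correlation bounds that are closed under shrinkage toward zero. The ambiguity sets covered include uncorrelated variables, pairwise correlation intervals containing zero, and bounds on the largest eigenvalue of the correlation matrix.

### 1.1 Literature Review

With marginal information alone, many network problems are tractable; see [3] for flows and [4] for supermodular recourse. Tractability extends to *lower* bounds on cross moments [5]. Risk pooling, however, relies on *upper* bounds.

For cross-moment information, exact conic reformulations were developed in [6, 7]. They have been applied to appointment scheduling [8] and process flexibility [9], and there is a counterpart for Wasserstein balls [10]. Exact formulations of polynomial size are known for special structures [7, 11]. The closest work to ours is [7]. Our SDP is a moment-matrix formulation of that kind, relaxed by products of linear constraints [12]. Its ingredients are standard, and our contribution is the analysis.

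Approximation guarantees are known for other forms of uncertainty, such as balls around a distribution that can be sampled [13] and polyhedral uncertainty sets [14]. We know of no earlier polylogarithmic guarantee for correlation bounds on general networks.

The proof borrows several ideas. Rounding vectors by Gaussian signs comes from the little Grothendieck inequality [15, 16]. Smoothing at many scales, telescoping the growth of volumes, and contracting short edges come from metric geometry [17, 18, 19]. The additional difficulty here is that dual prices must obey directed inequalities exactly. We perturb their level sets in a way that preserves every such inequality.

Our main contributions are as follows.

1. Under the assumptions above, we prove that an SDP of polynomial size loses a factor of at most $O(\log n\log 2C)$ in standard deviation (Theorem 1). The theorem covers a class of network recourse problems that also includes appointment scheduling.
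2. We show that a Gaussian mixture attains the worst case up to the same factor. For uncorrelated variables, the mixture has conditionally independent coordinates.
3. We prove three limits (Theorem 2): Gaussian mixtures need a factor of order $\log n$, a constant factor is conditionally hard, and bounded support makes the problem nearly inapproximable.
4. We carry the guarantee over to endogenous staffing and pool design (Corollary 2).

Section 2 describes the model and Section 3 gives the relaxation and its guarantee. Section 4 treats the limits, Section 5 treats staffing and pool design, and Section 6 concludes. The main proofs are in the appendices.

**Notation.** We write $[a]:=\{1,\dots,a\}$, $[x]_+:=\max\{x,0\}$, and $b(S):=\sum_{u\in S}b_u$. The symbol $\circ$ denotes the entrywise product, and $\mathbf 1_S$ is the indicator vector of $S$. A matrix is *doubly nonnegative* if it is positive semidefinite and has nonnegative entries.

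## 2 Nurse Staffing under Correlation Bounds

There are $J$ units and $I$ pools. A nurse in pool $i$ can work in any unit of $P_i\subseteq[J]$. Unit nurses form pools with $|P_i|=1$. Given demands $\tilde d$ and attendance $\tilde y$, the recourse cost of [1] is
$$
\min_{x,z\ge0}\Big\{\sum_j c_jx_j:\ x_j+\sum_{i:\,j\in P_i}z_{ij}\ge\tilde d_j\ \ \forall j,\quad \sum_{j\in P_i}z_{ij}\le\tilde y_i\ \ \forall i\Big\},\tag{1}
$$
where $c_j$ is the cost of a temporary nurse in unit $j$.

Let $N$ be the set of units and pools, with $n:=|N|\ge2$. Put $b_j:=\tilde d_j$ and $b_i:=-\tilde y_i$. By linear programming duality, (1) equals
$$
V(b):=\max\big\{b^\top\alpha:\ l_u\le\alpha_u\le c_u\ \ \forall u\in N,\quad \alpha_u\le\alpha_w\ \ \forall(u,w)\in A\big\},\tag{2}
$$
where $A:=\{(j,i):j\in P_i\}$, $l:=0$, and $c_i:=\max_jc_j$. Formula (2) defines $V$ on all of $\mathbb R^N$.

From now on, $A$ may be *any* arc set on $N$. We require only that (2) is feasible and that $0\le l_u\le c_u\le C$ are integers, with $C\ge1$. A common temporary-nurse cost can be scaled to $C=1$.

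This form includes other recourse problems. For example, waiting time plus overtime in a single-server appointment schedule has dual constraints $\alpha\ge0$, $\alpha_u\le\alpha_{u+1}+1$, and $\alpha_n\le c_0$, where $c_0$ is the overtime cost. For integer $c_0$, replacing $\alpha_u$ by $\alpha_u+u$ gives (2) and changes $V$ by a linear function.

We write the random vector as $b=\mu+\sigma\circ\zeta$, where $\mu$ contains the means, $\sigma\ge0$ the standard deviations, and $\zeta$ the standardized noise. At staffing level $y_i$ we have $\mu_i=-f_i(y_i)$ and $\sigma_i=s_i(y_i)$, for arbitrary functions $f_i$ and $s_i\ge0$. Thus absenteeism is endogenous. Correlation information is given by a set $\mathcal G$ of admissible covariance matrices for $\zeta$.

**Assumption 1.** *$\mathcal G$ is a nonempty compact set of positive semidefinite matrices with diagonal at most $1$, described by linear matrix inequalities of polynomial size. If $\Gamma\in\mathcal G$ and $K$ is doubly nonnegative with diagonal at most $1$, then $\Gamma\circ K\in\mathcal G$.*

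Any combination of the following constraints satisfies Assumption 1.

- Intervals $r^-_{uw}\le\Gamma_{uw}\le r^+_{uw}$ for $u\ne w$, with $r^-_{uw}\le0\le r^+_{uw}$. These include uncorrelated variables.
- An average bound $\sum_{u,w}\pi_u\pi_w[\Gamma_{uw}]_+\le\delta$, with $\pi\ge0$ and $\delta\ge0$.
- A spectral bound $\Gamma\preceq\lambda\,\mathrm{Id}$, with $\lambda\ge0$.

The first two cases hold because $0\le K_{uw}\le1$. The third follows from the Schur product theorem.

For $\theta\ge0$, define
$$
R(\theta):=\sup\big\{\mathbb E\,V(\mu+\theta\,\sigma\circ\zeta):\ \mathbb E\zeta=0,\ \ \mathbb E\zeta\zeta^\top\in\mathcal G\big\}.\tag{3}
$$
Then $R(1)$ is the worst-case expected recourse cost, and $R(0)=V(\mu)$ is the deterministic cost. Unlike [1], we do not restrict the support. Theorem 2 shows that this difference is essential.

**Example 1.** One pool with exactly $J^3$ nurses serves all units, and $C=1$. Demands are uncorrelated, with mean $J^2$ and variance $1$. Since $[x-\lambda]_+\le x^2/(4\lambda)$,
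$$
R(\theta)\le\mathbb E\Big[\theta\sum_j\zeta_j\Big]_++\sum_j\mathbb E[-\theta\zeta_j-J^2]_+\le\frac{\theta\sqrt J}{2}+\frac{\theta^2}{4J}.
$$
If correlation information is discarded, a common random sign for all $\zeta_j$ gives expected cost $J/2$. Reaching that value requires $\theta\ge(1-o(1))\sqrt J$.

## 3 Solution Approach: General Pool Structure

We first split (2) by price level. Add two nodes $\bot$ and $\top$. For $k\in[C]$, let
$$
A_k:=A\cup\{(\bot,u),(u,\top):u\in N\}\cup\{(u,\bot):c_u<k\}\cup\{(\top,u):l_u\ge k\}.
$$
Let $\mathcal F_k$ consist of the sets $S\subseteq N$ such that no arc of $A_k$ leaves $S\cup\{\top\}$. Define $U_k(b):=\max_{S\in\mathcal F_k}b(S)$.

**Lemma 1.**

1. *$V=\sum_{k=1}^CU_k$.*
2. *If $k'\le k$, $S\in\mathcal F_k$ and $S'\in\mathcal F_{k'}$, then $S\cap S'\in\mathcal F_k$ and $S\cup S'\in\mathcal F_{k'}$.*
3. *For every $\mu$ there are sets $S^0_1\supseteq\dots\supseteq S^0_C$ with $S^0_k\in\mathcal F_k$ and $\mu(S^0_k)=U_k(\mu)$.*

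*Proof:* See Appendix A. ∎

Suppose that $S$ is a random optimal set at level $k$. We introduce variables for its moments $t^k=\mathbb E\mathbf 1_S$, $X^k=\mathbb E\mathbf 1_S\mathbf 1_S^\top$ and $Y^k=\mathbb E\zeta\mathbf 1_S^\top$. With the conventions $t^k_\bot=0$, $t^k_\top=1$, $X^k_{\bot r}=0$ and $X^k_{\top r}=t^k_r$, the relaxation is
$$
\bar R:=\max_{\Gamma\in\mathcal G,\ t,X,Y}\ \sum_{k=1}^C\sum_{u\in N}\big(\mu_ut^k_u+\sigma_uY^k_{uu}\big)\tag{4a}
$$
$$
\text{s.t.}\quad\begin{pmatrix}1&0&(t^k)^\top\\0&\Gamma&Y^k\\t^k&(Y^k)^\top&X^k\end{pmatrix}\succeq0\qquad\forall k,\tag{4b}
$$
$$
0\le X^k_{wr}-X^k_{ur}\le t^k_w-t^k_u\qquad\forall k,\ (u,w)\in A_k,\ r\in N.\tag{4c}
$$
Constraints (4c) multiply each arc inequality by the two bounds on coordinate $r$. Levels with the same arc set can share one block of variables. There are at most $2n+1$ distinct arc sets, so (4) has polynomial size.

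The main step turns one block of (4) into an actual random set.

**Lemma 2.** *Fix $k$ and $\mu$. Let $(t,X)$ satisfy (4c) at level $k$, and let $X-tt^\top$ be the Gram matrix of vectors $v_u$ in a Euclidean space. There exist a standard Gaussian vector $g$ in that space, a random vector $M\in\mathbb R^N_+$ independent of $g$, and a random set $S\in\mathcal F_k$ such that, for all $u\in N$,*
$$
\mathbb E\,\mu(S)\ge\mu^\top t,\qquad\mathbb EM_u^2\le1,\qquad\mathbb E\big[M_u\mathbf 1\{u\in S\}\,g\big]=\frac{v_u}{\kappa_0},
$$
*where $\kappa_0:=20\sqrt{2\pi}\,\log_2(n+2)$.*

*Proof:* See Appendix B. ∎

The first inequality loses nothing in the mean term. This matters because mean demand and mean attendance can be large and nearly cancel. The multipliers $M_u$ act as random volatilities, and Assumption 1 keeps the resulting noise admissible. Combining the price levels gives the main result.

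**Theorem 1.** *Under Assumption 1, for every recourse function (2), every $\mu$ and every $\sigma\ge0$,*
$$
R(1)\ \le\ \bar R\ \le\ R(\kappa),\qquad\kappa:=142\,\log_2(n+2)\,\log_2(2C).
$$
*More precisely, there are $\Gamma\in\mathcal G$ and a random doubly nonnegative matrix $\tilde K$, with $\mathbb E\tilde K_{uu}\le1$ for all $u$, such that the following holds. If $\zeta$ has conditional law $\mathcal N(0,\Gamma\circ\tilde K)$ given $\tilde K$, then $\bar R\le\mathbb E\,V(\mu+\kappa\,\sigma\circ\zeta)$.*

*Proof:* See Appendix C. ∎

Every valid strengthening of (4) inherits the guarantee. Theorem 1 also gives a multiplicative bound on the cost of uncertainty.

**Corollary 1.** *Under Assumption 1, $\ \bar R-V(\mu)\le R(\kappa)-V(\mu)\le\kappa^2\big(R(1)-V(\mu)\big)$.*

*Proof:* Take any $\zeta$ feasible in (3). Let $\zeta'=\kappa\zeta$ on an independent event of probability $\kappa^{-2}$, and let $\zeta'=0$ otherwise. Then $\zeta'$ has the same mean and covariance as $\zeta$. Hence $R(1)\ge\kappa^{-2}R(\kappa)+(1-\kappa^{-2})V(\mu)$. ∎

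**Remark 1 (Rademacher–Menshov on networks).** Let $\mathcal G$ consist of the diagonal matrices with entries in $[0,1]$. The mixture in Theorem 1 then has conditionally independent coordinates. Up to the factor $\kappa$, uncorrelated noise is therefore no worse than independent Gaussian noise with random volatilities.

Now take $A$ to be a directed path, with $l=0$, $c\equiv1$ and $\mu=0$. Then $V$ is the largest partial sum. Applying Doob's inequality to the mixture gives $\mathbb E\max_k\sum_{u\le k}\sigma_u\zeta_u=O(\log n)\|\sigma\|_2$ for every uncorrelated standardized $\zeta$. This is the first-moment form of the Rademacher–Menshov inequality [20].

## 4 Limits of Approximation: Practical Pool Structures

The limits already appear for a single pool, or for pools of at most two units.

**Theorem 2.** *The following hold for the nurse model with $C=1$.*

1. *There are instances with uncorrelated demands and $|P_i|\le2$ in which a Gaussian mixture of the form in Theorem 1 satisfies $\mathbb EV(\mu+\theta\sigma\circ\zeta)\ge R(1)$ only if $\theta\ge(\frac1{2\pi}-o(1))\ln J$.*
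2. *Assume the Small-Set Expansion Hypothesis. For every constant $\theta\ge1$, it is NP-hard to compute a number in $[R(1),R(\theta)]$, even under Assumption 1 and with $|P_i|=2$.*
3. *Let $R^{01}(\theta)$ be (3) with the additional requirement $\mu_j+\sigma_j\zeta_j\in\{0,1\}$ for every unit $j$. For every $\epsilon\in(0,1)$, it is NP-hard to compute a number in $[R^{01}(1),R^{01}(J^{1-\epsilon})]$. This holds for one pool, with correlation constraints only of the form $\Gamma_{uw}\le0$.*

*Proof:* See Appendix D. ∎

Part 1 transfers Menshov's classical lower bound to a chain of pools. Part 3 shows that, unless P = NP, no efficient method has a comparable guarantee for the box supports used in [1]. The value $\bar R$ is still a valid upper bound when the support is restricted.

## 5 Optimal Staffing and Nurse Pool Design

Let $\mathcal Y$ be a finite set of feasible staffing vectors, with wage cost $W(y)$. Write $R(y,\theta)$ and $\bar R(y)$ to show the dependence on staffing, and define
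$$
Z(\theta):=\min_{y\in\mathcal Y}\ \{W(y)+R(y,\theta)\}.
$$
The pool design problem of [1] minimizes cross-training subject to a target $T$ on worst-case total cost. We allow any finite family of pool structures, each with at most $n$ units and pools and costs at most $C$.

**Corollary 2.** *Under Assumption 1, the following hold.*

1. *If $\hat y$ minimizes $W(y)+\bar R(y)$ over $\mathcal Y$, then*
$$
W(\hat y)+R(\hat y,1)\le Z(\kappa)\le Z(0)+\kappa^2\big(Z(1)-Z(0)\big).
$$
2. *Minimize cross-training subject to $W(y)+\bar R(y)\le T$. Every solution meets the true target. It uses no more cross-training than any design that meets the target when standard deviations are multiplied by $\kappa$.*

*Proof:* Part 2 and the first inequality of part 1 follow directly from Theorem 1. Let $y^*$ attain $Z(1)$, and put $\Delta:=W(y^*)+R(y^*,0)-Z(0)\ge0$. By Corollary 1,
$$
Z(\kappa)-Z(0)\le\Delta+\kappa^2\big(Z(1)-Z(0)-\Delta\big)\le\kappa^2\big(Z(1)-Z(0)\big).\qquad∎
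$$

The feasible region of (4) does not depend on staffing. Each SDP solution therefore gives a cut that is linear in $(\mu,\sigma)$ and valid for all $y$. Under the binary encoding of staffing levels in [1], these cuts are linear for arbitrary $f_i$ and $s_i$. The outer problem remains an integer program, and we do not claim that it is solvable in polynomial time.

## 6 Conclusions

For unrestricted support and correlation bounds closed under shrinkage, we proved that a standard type of semidefinite relaxation is accurate within $O(\log n\log 2C)$ in standard deviation on every pool network. The constant is large. The theorem controls how the loss grows and is not a useful numerical bound at the size of one hospital.

Three questions remain open. We do not know the best efficient factor between superconstant and logarithmic. We do not cover an arbitrary prescribed covariance matrix, which need not satisfy Assumption 1. Nor do we cover general costs for reassigning a particular pool to a particular unit.

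## Appendix A. Proof of Lemma 1

If $\alpha$ is feasible in (2) and $\tau\in(k-1,k)$, then $\{u:\alpha_u>\tau\}\in\mathcal F_k$. Integrating over $\tau\in(0,C)$ gives $b^\top\alpha\le\sum_kU_k(b)$. Conversely, $\sum_k\mathbf 1_{S_k}$ is feasible in (2) for any choice of sets $S_k\in\mathcal F_k$. This proves part 1.

Unions and intersections preserve closure under $A$. As $k$ grows, the set of required nodes $\{u:l_u\ge k\}$ shrinks and the set of forbidden nodes $\{u:c_u<k\}$ grows. This proves part 2.

For part 3, suppose that $S^0_{k-1}$ has been chosen, and let $S$ be optimal at level $k$. We have
$$
\mu(S\cap S^0_{k-1})+\mu(S\cup S^0_{k-1})=U_k(\mu)+U_{k-1}(\mu).
$$
By part 2, $S^0_k:=S\cap S^0_{k-1}$ is optimal at level $k$. ∎

## Appendix B. Proof of Lemma 2

Put $\bar N:=N\cup\{\bot,\top\}$, $m:=n+2$ and $L:=\log_2m\ge2$. Set $v_\bot=v_\top=0$ and $e_u:=\min\{t_u,1-t_u\}$. Give each arc $a=(u,w)\in A_k$ the length $\ell_a:=t_w-t_u\ge0$. Let $D$ be the shortest-path distance on $\bar N$, ignoring directions. Then $D(u,w)\ge|t_u-t_w|\ge|e_u-e_w|$.

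Every vector satisfying the arc inequalities is an average of indicators of its level sets, which belong to $\mathcal F_k$. The linear program over these inequalities thus has value $U_k(\mu)$. By duality, there are $z_a\ge0$ with
$$
U_k(\mu)-\mu^\top x=\sum_{a=(u,w)\in A_k}z_a(x_w-x_u)\qquad\forall x\in\mathbb R^N,\tag{5}
$$
where $x_\bot=0$ and $x_\top=1$. Let $S^0$ attain $U_k(\mu)$. If all $v_u$ vanish, take $S=S^0$ and $M=0$. Assume otherwise.

**Step 1: A Hölder bound.** Constraint (4c) for the arc $(\bot,u)$ gives $X_{uu}\le t_u$, so $\|v_u\|^2\le t_u(1-t_u)\le e_u$. Summing (4c) along a path gives $|X_{ur}-X_{wr}|\le D(u,w)$. For $u,w\in N$ we also have $\|v_u-v_w\|^2\le(X_{uu}-X_{wu})+(X_{ww}-X_{uw})$. Therefore
$$
\|v_u\|^2\le e_u,\qquad\|v_u-v_w\|^2\le2D(u,w)\qquad\forall u,w\in\bar N.\tag{6}
$$
When $w$ is $\bot$ or $\top$, the second bound follows from the first.

**Step 2: Contracting short gaps.** For $p\ge1$, let $\eta_p:=2^{-p}$. Sort the distinct values of $t$ on $\bar N$. Define $T^p_u$ as the sum of those gaps between consecutive values that lie below $t_u$ and exceed $\eta_p/m^2$. Put $\ell^p_a:=T^p_w-T^p_u$, and let $D^p$ be the corresponding path distance.

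There are fewer than $m$ gaps, and a simple path has fewer than $m$ arcs. Hence
$$
0\le\ell^p_a\le\ell^{p+1}_a\le\ell_a,\qquad\ell^p_a=0\ \text{ if }\ \eta_p\ge m^2\ell_a,\qquad D-\eta_p\le D^p\le D.\tag{7}
$$
Likewise, $e^p_u:=\min\{T^p_u,\,T^p_\top-T^p_u\}$ satisfies $e^p_u\ge e_u-\eta_p$.

**Step 3: Decomposing the vectors by scale.** For $u,r\in\bar N$, define
$$
Q_p(u,r):=\frac{\exp(-D^p(u,r)/\eta_p)}{\sum_{r'}\exp(-D^p(u,r')/\eta_p)},\qquad\rho_p(u):=\frac1{\eta_p}\sum_rQ_p(u,r)D(u,r).
$$
Fix $u$, and let $F(\beta):=\ln\sum_r\exp(-\beta D(u,r))$ for $\beta\ge0$. This function is convex and nonincreasing, with values in $[0,\ln m]$. By (7), $Q_p(u,r)$ is at most $\mathrm e$ times the same expression with $D$ in place of $D^p$. Thus
$$
\rho_p(u)\le-\mathrm e\,2^pF'(2^p)\le2\mathrm e\big(F(2^{p-1})-F(2^p)\big),\qquad\sum_{p\ge1}\rho_p(u)\le2\mathrm e\ln m.\tag{8}
$$

A *stage* is a pair $s=(p,\varepsilon)$ with $p\ge2$ and $\varepsilon\in\{0,1\}$. For each $u\in\bar N$, define probability weights on pairs of nodes by
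$$
\nu^{(p,0)}_u(r,r'):=Q_p(u,r)\mathbf 1\{r'=\bot\},\qquad\nu^{(p,1)}_u(r,r'):=Q_p(u,r)Q_{p-1}(u,r').
$$
Put
$$
\Delta^s_u:=\sum_{r,r'}\nu^s_u(r,r')(v_r-v_{r'}),\qquad B^s_u:=\sum_{r,r'}\nu^s_u(r,r')\|v_r-v_{r'}\|.
$$
We have $B^s_u>0$, since all $Q_p(u,r)$ are positive and some $v_r$ is nonzero.

If $e_u>0$, let $p(u)$ be the least $p$ with $2\eta_p\le e_u$. Then $p(u)\ge2$ and $e_u<4\eta_{p(u)}$. Call $u$ *active* in stage $(p(u),0)$ and in all stages $(p,1)$ with $p>p(u)$. If $e_u=0$, then $v_u=0$ and $u$ is never active.

By (6) and (8), $\|\sum_rQ_p(u,r)v_r-v_u\|^2\le2\eta_p\rho_p(u)\to0$. Telescoping gives
$$
v_u=\sum_{s:\,u\text{ active}}\Delta^s_u.\tag{9}
$$
Jensen's inequality, (6) and the triangle inequality give
$$
(B^{(p,1)}_u)^2\le\eta_p\big(2\rho_p(u)+4\rho_{p-1}(u)\big),\qquad(B^{(p,0)}_u)^2\le\eta_p\rho_p(u)+e_u.
$$
Together with (8), these yield
$$
\sum_{s=(p,\varepsilon):\,u\text{ active}}\frac{(B^s_u)^2}{\eta_p}\le12\mathrm e\ln m+4\le25L.\tag{10}
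$$

**Step 4: Perturbations that preserve all arcs.** For a standard Gaussian vector $g$, define
$$
\phi^s_u:=\frac1{B^s_u}\sum_{r,r'}\nu^s_u(r,r')\,\|v_r-v_{r'}\|\operatorname{sgn}\langle g,v_r-v_{r'}\rangle\ \in[-1,1].
$$
For every vector $v$ we have $\mathbb E[\,\|v\|\operatorname{sgn}\langle g,v\rangle\,g\,]=\sqrt{2/\pi}\,v$. Hence
$$
\mathbb E[\phi^s_u\,g]=\sqrt{2/\pi}\ \Delta^s_u/B^s_u.\tag{11}
$$

Fix $g$. The number $\phi^s_u$ is an average of signs that do not depend on $u$. Its weights are proportional to a factor independent of $u$ times $\exp(-E_u(r,r'))$, where
$$
E_u(r,r'):=D^p(u,r)/\eta_p+\varepsilon D^{p-1}(u,r')/\eta_{p-1}.
$$
For an arc $a=(u,w)$, (7) gives $|E_u-E_w|\le\frac32\ell^p_a/\eta_p$. Interpolate linearly from $E_u$ to $E_w$. The derivative of the weighted average is the covariance of the signs with $E_u-E_w$ under the current weights. Its absolute value is at most $\max|E_u-E_w|$. Therefore $|\phi^s_u-\phi^s_w|\le\frac32\ell^p_a/\eta_p$.

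Let $h^s_u$ be the median of $-e^p_u$, $\frac12\eta_p\phi^s_u$ and $e^p_u$. Each of these three functions changes by at most $\ell^p_a$ across arc $a$, so the same is true of $h^s$. Also, $h^s_\bot=h^s_\top=0$. Setting $H^s:=T^p+h^s$, we obtain
$$
0\le H^s_w-H^s_u\le2\ell^p_a\qquad\forall a=(u,w)\in A_k.\tag{12}
$$
If $u$ is active in $s$, then $e^p_u\ge\eta_p$, and so $h^s_u=\frac12\eta_p\phi^s_u$.

**Step 5: The random set and the multipliers.** For $u$ active in $s=(p,\varepsilon)$, define the window
$$
\Omega^s_u:=\big(T^p_u-\tfrac12\eta_p,\ T^p_u+\tfrac12\eta_p\big)\subset(0,T^p_\top).
$$
Let $\Omega^s$ be the union of these windows. Its length is at most $\min\{1,n\eta_p\}$. The total length over all stages is therefore at most $2L+4\le16L$.

Independently of $g$, draw a pair $(s,\tau)$ with density $1/(16L)$ on $\{(s,\tau):\tau\in\Omega^s\}$, and set
$$
S:=\{u\in N:H^s_u>\tau\},\qquad M_u:=\frac{4B^s_u}{5\eta_p}\,\mathbf 1\{u\text{ is active in }s,\ \tau\in\Omega^s_u\}.
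$$
With the remaining probability, set $S:=S^0$ and $M:=0$. By (12) and $H^s_\bot<\tau<H^s_\top$, we always have $S\in\mathcal F_k$. The vector $M$ does not depend on $g$.

**Step 6: Verification.** By (10),
$$
\mathbb EM_u^2=\frac1{16L}\cdot\frac{16}{25}\sum_{s:\,u\text{ active}}\frac{(B^s_u)^2}{\eta_p}\le1.
$$

Given $g$, the part of $\Omega^s_u$ on which $u\in S$ has length $\frac12\eta_p(1+\phi^s_u)$. Since $M_u\|g\|$ is integrable, we may sum over stages. Using $\mathbb Eg=0$, (11) and (9),
$$
\mathbb E\big[M_u\mathbf 1\{u\in S\}g\big]=\frac1{40L}\sum_{s:\,u\text{ active}}B^s_u\,\mathbb E[\phi^s_ug]=\frac{\sqrt{2/\pi}}{40L}\,v_u=\frac{v_u}{\kappa_0}.
$$

It remains to check the mean term. Fix $g$ and an arc $a=(u,w)$. By (12), the set of pairs $(s,\tau)$ with $\tau\in\Omega^s$ and $H^s_u\le\tau<H^s_w$ has total length at most
$$
2\sum_p\min\{2\ell^p_a,\,n\eta_p\}.
$$
This is zero if $\ell_a=0$. Otherwise, split the sum into three ranges.

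- Terms with $\eta_p\ge m^2\ell_a$ vanish by (7).
- At most $3L+1$ terms have $\ell_a/m\le\eta_p<m^2\ell_a$, and each is at most $2\ell_a$.
- Terms with $\eta_p<\ell_a/m$ sum to at most $2\ell_a$.

The total length is thus at most $(12L+8)\ell_a\le16L\ell_a$. The corresponding probability is at most $\ell_a$. The outcome $S=S^0$ contributes nothing to $U_k(\mu)-\mu(S)$. Applying (5) first to $\mathbf 1_S$ and then to $t$ gives
$$
U_k(\mu)-\mathbb E\mu(S)\le\sum_az_a\ell_a=U_k(\mu)-\mu^\top t.\qquad∎
$$

## Appendix C. Proof of Theorem 1

**The bound $R(1)\le\bar R$.** Take $\zeta$ feasible in (3). At each level choose an optimal set for $\mu+\sigma\circ\zeta$, using a fixed rule to break ties. The moments of these sets satisfy (4b) and (4c). By Lemma 1, their objective value is $\mathbb EV(\mu+\sigma\circ\zeta)$.

**Rounding each level.** Take an optimal solution of (4). By (4b) and the Schur complement, for each $k$ there are vectors $q^k_u$ and $v^k_u$ with
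$$
\langle q^k_u,q^k_w\rangle=\Gamma_{uw},\qquad\langle q^k_u,v^k_w\rangle=Y^k_{uw},\qquad\langle v^k_u,v^k_w\rangle=X^k_{uw}-t^k_ut^k_w.
$$
Apply Lemma 2 independently at each level, obtaining $(g^k,M^k,S_k)$. Put $\zeta^k_u:=M^k_u\langle g^k,q^k_u\rangle$. Then
$$
\mathbb E\zeta^k=0,\qquad\mathbb E\big[\zeta^k_u\mathbf 1\{u\in S_k\}\big]=Y^k_{uu}/\kappa_0,\qquad\mathbb E\mu(S_k)\ge\mu^\top t^k.\tag{13}
$$
Adding all the $\zeta^k$ could multiply variances by $C$. We instead select some levels and reuse their sets at nearby levels.

**Selecting levels.** Let $\Lambda:=\lfloor\log_2C\rfloor+1$. Independently of the above, choose $a$ uniformly from $\{1,2,4,\dots,2^{\Lambda-1}\}$, and then choose a residue modulo $2a$ uniformly. A level $k\in[C]$ is *selected* if it has that residue. It *controls* the levels $k'\in[C]$ with $|k'-k|<a$. No level is controlled twice.

Take the nested sets $S^0_k$ of Lemma 1. If $k$ controls $k'$, define
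$$
\hat S_{k'}:=\begin{cases}S_k\cup S^0_{k'},&k'<k,\\S_k,&k'=k,\\S_k\cap S^0_{k'},&k'>k.\end{cases}
$$
At uncontrolled levels, let $\hat S_{k'}:=S^0_{k'}$. Lemma 1 gives $\hat S_{k'}\in\mathcal F_{k'}$.

**The mean term.** Of the two sets $S_k\cup S^0_{k'}$ and $S_k\cap S^0_{k'}$ with $k'\ne k$, one is $\hat S_{k'}$ and the other belongs to $\mathcal F_k$. Their $\mu$-values sum to $\mu(S_k)+U_{k'}(\mu)$. Hence, whenever $k$ controls $k'$,
$$
U_{k'}(\mu)-\mu(\hat S_{k'})\le U_k(\mu)-\mu(S_k).
$$
The right-hand side is nonnegative. Given $a$, each level is selected with probability $1/(2a)$ and controls fewer than $2a$ levels. With (13), this gives
$$
\sum_{k'}\mathbb E\mu(\hat S_{k'})\ge\sum_k\mathbb E\mu(S_k)\ge\sum_k\mu^\top t^k.\tag{14}
$$

**The noise term.** Let $\alpha^0_u$ be the number of sets $S^0_k$ containing $u$, so that $u\in S^0_k$ exactly when $k\le\alpha^0_u$. Define
$$
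\delta(u,k):=\begin{cases}k-\alpha^0_u,&k>\alpha^0_u,\\\alpha^0_u-k+1,&k\le\alpha^0_u.\end{cases}
$$
This number lies in $[C]$. Say that $u$ is *attached* to $k$ if $k$ is selected and $a\le\delta(u,k)<2a$. Each node is attached to at most two levels, one for each case in the definition of $\delta$. Set
$$
\zeta_u:=\frac1{\sqrt2}\sum_k\mathbf 1\{u\text{ is attached to }k\}\,\zeta^k_u.
$$

Let $\hat M^k$ be $M^k$ with the coordinates not attached to $k$ set to zero. Given the selection and all the $M^k$, the vector $\zeta$ is centered Gaussian with covariance $\Gamma\circ\tilde K$, where
$$
\tilde K:=\tfrac12\sum_k\hat M^k(\hat M^k)^\top.
$$
This matrix is doubly nonnegative and $\mathbb E\tilde K_{uu}\le1$. By Assumption 1, $\zeta$ is feasible in (3).

Condition on the selection, and suppose that $u$ is attached to $k$. Then $\mathbf 1\{u\in\hat S_{k'}\}=\mathbf 1\{u\in S_k\}$ at $a$ of the levels controlled by $k$. These are $k-a<k'\le k$ if $k>\alpha^0_u$, and $k\le k'<k+a$ otherwise. At the other levels controlled by $k$, the indicator is constant. At all remaining levels it is independent of $\zeta^k$. Only these $a$ levels therefore correlate with $\zeta^k_u$.

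For each pair $(u,k)$, exactly one value of $a$ permits attachment, which then has overall probability $1/(2a\Lambda)$. By (13),
$$
\mathbb E\Big[\zeta_u\sum_{k'}\mathbf 1\{u\in\hat S_{k'}\}\Big]=\frac1{\kappa'}\sum_kY^k_{uu},\qquad\kappa':=2\sqrt2\,\Lambda\kappa_0.\tag{15}
$$

**Conclusion.** Lemma 1, (14) and (15) give
$$
\mathbb EV(\mu+\kappa'\sigma\circ\zeta)\ge\sum_{k'}\mathbb E\big[(\mu+\kappa'\sigma\circ\zeta)(\hat S_{k'})\big]\ge\bar R.
$$
Finally, $\kappa'=80\sqrt\pi\,\Lambda\log_2(n+2)\le\kappa$. Replacing $\zeta$ by $(\kappa'/\kappa)\zeta$ completes the proof. ∎

## Appendix D. Proof of Theorem 2

Attendance is deterministic in all three constructions. Thus $V$ is the maximum, over sets $S$ of units, of the demand in $S$ minus the attendance of the pools that meet $S$.

**Part 1.** Let $P_i=\{i,i+1\}$ for $i<J$, and let $P_J=\{J\}$. Every pool has $J^2$ nurses. Every unit has $\mu_j=J^2$ and $\sigma_j=1$, and $\mathcal G$ consists of the diagonal matrices with entries in $[0,1]$. A prefix $S=\{1,\dots,k\}$ meets $|S|$ pools, and every other set meets more.

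Let $S$ be uniform over the $J+1$ prefixes, including the empty one. The covariance matrix $\Sigma$ of $\mathbf 1_S$ has entries $u(J+1-w)/(J+1)^2$ for $u\le w$. Thus $(J+1)\Sigma$ is the inverse of the tridiagonal matrix with diagonal $2$ and off-diagonal $-1$. That matrix has eigenvalues $4\sin^2\frac{\pi k}{2(J+1)}$ for $k\in[J]$. The vector $\zeta:=\Sigma^{-1/2}(\mathbf 1_S-\mathbb E\mathbf 1_S)$ has identity covariance, so
$$
R(1)\ge\mathbb E\zeta(S)=\operatorname{tr}\Sigma^{1/2}\ge\sum_{k=1}^J\frac{\sqrt{J+1}}{\pi k}\ge\frac{\sqrt J\ln J}\pi.
$$

For a mixture as in Theorem 1, the partial sums of $\zeta$ form a martingale. Doob's inequality and $\mathbb E\|\zeta\|_1^2\le J^2$, taken over the unit coordinates, give
$$
\mathbb EV(\mu+\theta\sigma\circ\zeta)\le\theta\,\mathbb E\max_{0\le k\le J}\sum_{j\le k}\zeta_j+\mathbb E\big[\theta\|\zeta\|_1-J^2\big]_+\le2\theta\sqrt J+\theta^2/4.
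$$
Comparing the two bounds proves the claim.

**Part 2.** Consider a graph with edge weights $\omega$ whose weighted degrees $\pi_u$ sum to $1$. Write $\omega(\partial S)$ for the weight of the cut defined by $S$. We use the following consequence of the main theorem of [21]. There is an absolute constant $c>0$ such that, for every integer $q\ge2$, every sufficiently small $\epsilon>0$ and every $\gamma>0$, distinguishing the following cases is NP-hard under the Small-Set Expansion Hypothesis.

- *Yes:* The vertices split into $q$ sets $S_i$ with $\pi(S_i)=1/q$ and $\omega(\partial S_i)\le2\epsilon/q$.
- *No:* Every set $S$ has $\omega(\partial S)\ge c\sqrt\epsilon\,\pi(S)(1-\pi(S))-\gamma$.

Create a unit for each vertex, and a pool with attendance $\omega_e/(4\epsilon)$ for each edge $e$ that is not a loop. Give each unit a mean demand equal to half the attendance of its pools, and set $\sigma_u=\pi_u$. The data can be scaled to integers because $V$ is positively homogeneous. Define $\mathcal G$ by $\sum_{u,w}\pi_u\pi_w[\Gamma_{uw}]_+\le1/q$. Then
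$$
V(\mu+\theta\sigma\circ\zeta)=\max_S\Big\{\theta\sum_{u\in S}\pi_u\zeta_u-\frac{\omega(\partial S)}{8\epsilon}\Big\}.
$$

In the Yes case, give the parts independent uniform signs and let $\zeta_u$ be the sign of the part containing $u$. This noise is feasible. Taking $S$ to be the union of the positive parts gives $\omega(\partial S)\le\epsilon$. Hence $R(1)\ge\frac12-\frac18=\frac38$.

In the No case, take any feasible $\zeta$ and an optimal random set $S$. Put $x:=\mathbb E[\pi(S)(1-\pi(S))]$. Split $\mathbf 1_S$ into its $\pi$-average and the remainder. The Cauchy–Schwarz inequality gives $\mathbb E\sum_{u\in S}\pi_u\zeta_u\le q^{-1/2}+\sqrt x$. Therefore
$$
R(\theta)\le\max_{x\ge0}\Big\{\frac\theta{\sqrt q}+\theta\sqrt x-\frac{cx}{8\sqrt\epsilon}+\frac\gamma{8\epsilon}\Big\}=\frac\theta{\sqrt q}+\frac{2\theta^2\sqrt\epsilon}c+\frac\gamma{8\epsilon}.
$$
For large $q$, small $\epsilon$ and $\gamma=\epsilon$, this is below $\frac14$. A number in $[R(1),R(\theta)]$ thus separates the two cases.

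**Part 3.** Put $\epsilon':=\epsilon/3$. By [22], it is NP-hard to distinguish $J$-vertex graphs with independence number at least $J^{1-\epsilon'}$ from those with independence number at most $J^{\epsilon'}$.

Create a unit for each vertex, with Bernoulli demand of mean $\delta:=J^{-4}$. Require adjacent units to have nonpositive covariance. One pool with $y:=\lceil J^{1-\epsilon'}\rceil-1$ nurses serves all units.

Suppose that there is an independent set of size $y+1$. With probability $\delta$, place demand exactly on that set. For each other vertex, place demand only there with probability $\delta$. Otherwise place no demand. Adjacent units never have demand together, so this distribution is feasible and $R^{01}(1)\ge\delta$.

In the other case, let $\theta:=J^{1-\epsilon}$ and let $\tilde d$ be any feasible demand vector. After stretching by $\theta$, the demand of unit $j$ is $\delta+\theta(\tilde d_j-\delta)\le\theta\tilde d_j$. For large $J$, a shortage therefore requires $\sum_j\tilde d_j>y/\theta>J^{\epsilon'}$. Two adjacent units must then both have $\tilde d_j=1$. This has probability at most $J^2\delta^2/2$, and the shortage never exceeds $J^2$. Hence $R^{01}(\theta)\le\delta/2$, which separates the two cases. ∎

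## References

1. M. Ryu and R. Jiang. Nurse staffing under absenteeism: A distributionally robust optimization approach. arXiv:1909.09875.
2. D. Bertsimas, X. V. Doan, K. Natarajan, and C.-P. Teo. Models for minimax stochastic linear optimization problems with risk aversion. *Math. Oper. Res.* 35, 2010.
3. L. Chen, W. Ma, K. Natarajan, D. Simchi-Levi, and Z. Yan. Distributionally robust linear and discrete optimization with marginals. *Oper. Res.* 70, 2022.
4. D. Z. Long, J. Qi, and A. Zhang. Supermodularity in two-stage distributionally robust optimization. *Management Sci.* 70, 2024.
5. K. Natarajan, D. Padmanabhan, and A. Ramachandra. Distributionally robust optimization through the lens of submodularity. Preprint, 2023.
6. K. Natarajan, C.-P. Teo, and Z. Zheng. Mixed 0-1 linear programs under objective uncertainty: A completely positive representation. *Oper. Res.* 59, 2011.
7. K. Natarajan and C.-P. Teo. On reduced semidefinite programs for second order moment bounds with applications. *Math. Program.* 161, 2017.
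8. Q. Kong, C.-Y. Lee, C.-P. Teo, and Z. Zheng. Scheduling arrivals to a stochastic service delivery system using copositive cones. *Oper. Res.* 61, 2013.
9. Z. Yan, S. Y. Gao, and C.-P. Teo. On the design of sparse but efficient structures in operations. *Management Sci.* 64, 2018.
10. G. A. Hanasusanto and D. Kuhn. Conic programming reformulations of two-stage distributionally robust linear programs over Wasserstein balls. *Oper. Res.* 66, 2018.
11. D. Padmanabhan, K. Natarajan, and K. Murthy. Exploiting partial correlations in distributionally robust optimization. *Math. Program.* 186, 2021.
12. H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.
13. A. Linhares and C. Swamy. Approximation algorithms for distributionally robust stochastic optimization with black-box distributions. arXiv:1904.07381.
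14. O. El Housni, A. Foussoul, and V. Goyal. LP-based approximations for disjoint bilinear and two-stage adjustable robust optimization. arXiv:2112.00868.
15. R. E. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.* 19, 1974.
16. Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. *Optim. Methods Softw.* 9, 1998.
17. J. R. Lee and A. Naor. Extending Lipschitz functions via random metric partitions. *Invent. Math.* 160, 2005.
18. J. Fakcharoenphol, S. Rao, and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. *J. Comput. System Sci.* 69, 2004.
19. Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. *FOCS*, 1996.
20. B. S. Kashin and A. A. Saakyan. *Orthogonal Series*. American Mathematical Society, 1989.
21. P. Raghavendra, D. Steurer, and M. Tulsiani. Reductions between expansion problems. *IEEE Conference on Computational Complexity*, 2012.
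22. D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory Comput.* 3, 2007.
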